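# Tight Width-Independent Generalization Bounds for Neural Networks under Adversarial Weight Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that withstands weight perturbations on its training data need not withstand them on new data. Tsai et al. (2021) bounded this gap through a surrogate loss, using matrix norms that can grow with the width even for matrices of rank one. We treat the exact worst-case margin, with all layers perturbed. For networks of fixed depth with bounded spectral and Schatten $p$-norms, and perturbations of bounded spectral norm, we show that its Rademacher complexity is of order $n^{-1/(2p)}$ up to logarithms, for every $1\le p<\infty$. The upper bound does not depend on the hidden widths. At $p=1$ it replaces the $(2,1)$-norm in the spectrally normalized margin bound by the smaller nuclear norm, which is an improvement even without perturbations. The matching lower bound uses three ReLU layers, one of them perturbed. At $p=2$ it shows that weight perturbation slows the rate for networks with unit Frobenius norms from $n^{-1/2}$ to $n^{-1/4}$.

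## 1 Introduction

The weights of a deployed neural network often differ from those found in training, because of quantization, memory errors or deliberate fault injection. One therefore asks that a prediction stay correct for all weights near the trained ones. This property can only be checked on a sample, so we need to know how many examples make the check reliable.

Tsai, Hsu, Yu and Chen [15] formalized this question for entrywise perturbations. Their main generalization result, Theorem 4, subtracts a worst-case error term from the margin and bounds the complexity of the resulting surrogate. The bound is the sum of the standard bound of Bartlett, Foster and Telgarsky [2] and a product of $(1,\infty)$-norms. It gives nothing for a network that is robust but fails the surrogate test, and it leaves the true statistical cost of robustness undetermined.

This paper determines that cost, at fixed depth and up to logarithms, for every finite Schatten index $p\ge1$. We make three contributions.

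- We bound the metric entropy of a perturbed layer (Theorem 1) and of the exact worst-case margin of a deep network (Theorem 2), independently of the input dimension and hidden widths.
- We derive a generalization bound for the exact robust loss (Theorem 3). For $p=1$ it has the form of the bound in [2], with the nuclear norm in place of the $(2,1)$-norm. We also remove the additional complexity term from the surrogate bound of [15] (Corollary 1).
- We prove a matching lower bound for every $p$ (Theorem 4). It separates the rates of robust and standard generalization.

## 2 Related Works

### 2.1 Generalization without Perturbations

The bound of [2] has rate $n^{-1/2}$. It depends on the product of the spectral norms and on the $(2,1)$-norms, which sum the Euclidean norms of the rows. Golowich, Rakhlin and Shamir [7] obtain width-independent bounds in terms of the product of the Frobenius norms, and sharp results for two layers appear in [6, 16]. Ledent, Alves and Lei [9] use Schatten norms, with polynomial factors of the width.

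The closest recent work is by Shamir [12]. He samples neurons to obtain a width-independent rate $n^{-1/4}$ under spectral and Frobenius constraints. His approximation holds in mean square on a fixed sample, so it does not control the hidden states that an adversary can reach.

Our upper bound also samples neurons and, like [12], records a rescaled activation for each. The telescoping over precisions is in the spirit of Daniely and Granot [6]. Approximating a zonotope by sampling its support function goes back to [4], and our chaining step follows Rudelson and Vershynin [11].

### 2.2 Generalization under Input and Weight Perturbations

For input perturbations, Yin, Ramchandran and Bartlett [21] analyze linear models and a surrogate loss for networks. Xiao et al. treat the exact loss, first with width factors [19] and then with entrywise $\ell_1$-norms [20]. They note in [20] that the $(2,1)$-norm cover of [2] depends on the data, which limits its use against an adversary.

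The all-layer margin of Wei and Ma [17] perturbs each layer in proportion to the norm of its input, much as in Lemma 1 below. Their bounds use either entrywise $\ell_1$-norms or Frobenius norms multiplied by the square root of the width. Certificates against weight perturbations are given in [15, 18].

### 2.3 Comparison with Related Bounds

The table gives the sample size at which each Rademacher bound falls below $\gamma$. It assumes fixed depth, unit inputs and spectral norms, and perturbations of at most unit size. Logarithms are omitted.

| Work | Perturbation | Norm bounded by $b$ | Sample size |
|---|---|---|---|
| [2] | none | $(2,1)$ | $b^2/\gamma^2$ |
| [12] | none | Frobenius | $b^4/\gamma^4$ |
| [20] | input, exact loss | entrywise $\ell_1$ | $b^2/\gamma^2$ |
| [15] | weights, surrogate loss | $(2,1)$ | $(b+\text{extra term})^2/\gamma^2$ |
| This paper | weights, exact loss | nuclear | $b^2/\gamma^2$, tight |
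| This paper | weights, exact loss | Schatten $p$ | $(b/\gamma)^{2p}$, tight |

A matrix is the sum of the rank-one matrices formed by its rows, so its nuclear norm is at most its $(2,1)$-norm. For a $d\times d$ matrix with equal entries it is smaller by a factor $\sqrt d$.

Our bounds are weaker than earlier ones in some respects. We use a uniform bound on the inputs where [2, 15] use their root mean square. We have higher powers of logarithms, and we do not allow the reference matrices of [2]. For unperturbed networks with $p=2$, the bound of [12] has a better dependence on depth and on unequal layer norms.

## 3 Main Results

Section 3.1 fixes notation. Section 3.2 treats one perturbed layer and Section 3.3 a whole network. Section 3.4 gives the generalization bounds, and Section 3.5 shows that they are tight.

### 3.1 Notation and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\sigma$ for the spectral norm. The Schatten norm $\|\cdot\|_{S_p}$ is the $\ell_p$-norm of the singular values, so $p=1$ gives the nuclear norm and $p=2$ the Frobenius norm. The covering number at radius $\eta$ in the supremum norm is $\mathcal N_\infty(\cdot,\eta)$.

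Constants $C$ may change from line to line. They may depend on $p$ in Sections 3.3 and 3.4 and Appendix B, and are otherwise absolute. Auxiliary symbols are local to each appendix.

**Preliminaries.** A network with $L\ge2$ layers is
$$f_W(x)=W^L\rho(\cdots\rho(W^1x)\cdots),\qquad W^k\in\mathbb R^{d_k\times d_{k-1}},\quad d_L=K\ge2 .$$
The activation $\rho$ is non-negative and 1-Lipschitz, with $\rho(0)=0$. Inputs satisfy $|x|\le B$.

Let $M(v,y)=v_y-\max_{y'\ne y}v_{y'}$. Given budgets $\epsilon_k\ge0$, the *robust margin* is
$$\widetilde M_W(x,y)=\min\big\{M(f_{\widehat W}(x),y):\ |\widehat W^k_{ij}-W^k_{ij}|\le\epsilon_k\text{ for all }i,j,k\big\}.$$
As in [15], the perturbation may depend on the example. The population and empirical risks are
$$R(W)=\mathbb P\{\widetilde M_W(x,y)\le0\},\qquad R_{n,\gamma}(W)=\frac1n\sum_{i=1}^n\mathbb 1\{\widetilde M_W(x_i,y_i)\le\gamma\}.$$

Fix $1\le p<\infty$. Let $\mathcal W_p$ be the set of weights with $\|W^k\|_\sigma\le s_k$ and $\|W^k\|_{S_p}\le b_k$ for all $k$. The largest spectral norm of a perturbation of layer $k$ is $\kappa_k=\epsilon_k\sqrt{d_kd_{k-1}}$. Put
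$$\bar s_k=s_k+\kappa_k,\qquad \Pi_k=B\prod_{i\le k}\bar s_i,\qquad \beta_k=\max\{1,b_k/\bar s_k\},$$
$$\mathcal C_p=\Pi_L\Big(\sum_{k=1}^L\beta_k^{\,q}\Big)^{1/q},\qquad q=\frac{2p}{2p+1}.$$
The widths enter $\mathcal C_p$ only through the perturbation sizes $\kappa_k$. Every perturbed output of layer $k$ has norm at most $\Pi_k$, so $|\widetilde M_W|\le2\Pi_L$.

We use four standard results.

**(T1) Dual Sudakov inequality** [10, Section 3.3]. Suppose $|w_1|,\dots,|w_D|\le Y$. Then the Euclidean unit ball has a $\delta$-net for the seminorm $\max_j|\langle w_j,\cdot\rangle|$ with log-cardinality at most $CY^2\log(2D)/\delta^2$.

**(T2) Dudley's bound** (see [2, Lemma A.5]). Let $\mathcal T\subset\mathbb R^D$ lie in the centered ball of radius $a$, with Euclidean covering numbers $\mathcal N(\mathcal T,\delta)$. For independent uniform signs $\sigma_j$ and $0<\delta_0\le a$,
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_j\sigma_jt_j\Big|\le C\delta_0\sqrt D+C\int_{\delta_0}^a\sqrt{\log(2\mathcal N(\mathcal T,\delta))}\,d\delta .$$

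**(T3) Sums of rank-one matrices** [14, Theorem 5.1]. For independent random vectors $w_j\in\mathbb R^r$,
$$\mathbb E\Big\|\sum_jw_jw_j^\top\Big\|_\sigma\le C\Big\|\sum_j\mathbb Ew_jw_j^\top\Big\|_\sigma+C\log(2r)\,\mathbb E\max_j|w_j|^2 .$$

**(T4) Relative margin bound** [1, 5]. Suppose that a class of real functions has $\mathcal N_\infty(\cdot,\gamma/2)\le N$ on every set of $2n$ points, and let $E=\log(4N/\delta)$. With probability at least $1-\delta$ over an i.i.d. sample with empirical measure $\mathbb P_n$, every $g$ in the class satisfies
$$\mathbb P\{g\le0\}\le\mathbb P_n\{g\le\gamma\}+C\sqrt{\mathbb P_n\{g\le\gamma\}E/n}+CE/n .$$

### 3.2 Building Block: A Single Perturbed Layer

On one input, perturbing a matrix amounts to shifting each pre-activation independently.

**Lemma 1 (reachable pre-activations).** *For every $z$, the vectors $\widehat W^kz$ form the box $W^kz+\epsilon_k\|z\|_1[-1,1]^{d_k}$.*

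*Proof:* Hölder's inequality gives one inclusion. For the other, take $\widehat W^k=W^k+\epsilon_ku\,\mathrm{sgn}(z)^\top$ with $u\in[-1,1]^{d_k}$. ∎

The activation maps this box to another box, and the next matrix maps that box to a convex set. The support function of this set is a sum over neurons. To describe such sums, let $\mathcal L$ be the set of 1-Lipschitz functions $\varrho:\mathbb R\to\mathbb R$ with $\varrho(0)=0$, and put
$$\varphi_\varrho(v)=\max_{|u|\le1}v_1\,\varrho(v_2+uv_3),\qquad v\in\mathbb R^3 .$$
Let $\mathcal H(b,r)$ consist of the functions
$$h(X)=\sum_j\varphi_\varrho(X^\top A_j),\qquad X\in\mathbb R^{r\times3},\ \|X\|_\sigma\le1 .$$
Here $\varrho$ ranges over $\mathcal L$, and the $A_j$ are the rows of a matrix $A$ with $r$ columns and any number of rows. We require that $\|A\|_\sigma\le1$ and that column $i$ of $A$ have norm at most $\min\{1,b/i\}$.

**Theorem 1 (entropy of one layer).** *For $b\ge1$ and $0<\eta\le1$,*
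$$\log\mathcal N_\infty(\mathcal H(b,r),\eta)\le C\,(b/\eta)^2\log^{14}(2br/\eta).$$

*Proof:* See Appendix A.

Plain sampling would keep about $b/\eta^2$ neurons with $r$ coordinates each. For the nuclear norm we need $r\approx b/\eta$, so this would cost $b^2/\eta^3$. The proof saves a factor $1/\eta$ by splitting $\varphi_\varrho$ into Gaussian smoothing scales. At coarse scales it keeps many neurons and little information about each. At fine scales it keeps few neurons and describes them accurately.

### 3.3 General Setting: All Layers Perturbed

Convex sets with close support functions are close in Hausdorff distance, and Hausdorff errors add up across layers. This lets us compare the robust margins of two networks without matching their neurons or their attacks.

**Theorem 2 (entropy of the robust margin).** *For any $n$ examples and $0<\eta\le\Pi_L$, the class $\{\widetilde M_W:W\in\mathcal W_p\}$ restricted to these examples satisfies*
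$$\log\mathcal N_\infty(\cdot,\eta)\le C\,(\mathcal C_p/\eta)^{2p}\log^{14}(2nK\mathcal C_p/\eta).$$

*Proof:* See Appendix B.1.

Perturbation of a single layer, or of selected layers, is the case in which the remaining $\epsilon_k$ vanish.

### 3.4 Exact Robust Loss and Generalization Bound

**Theorem 3 (generalization gap for the exact robust loss).** *Fix $0<\gamma\le\Pi_L$ and $0<\delta<1$, and let*
$$E=(\mathcal C_p/\gamma)^{2p}\log^{14}(2nK\mathcal C_p/\gamma)+\log(1/\delta).$$
*With probability at least $1-\delta$ over $n$ i.i.d. examples, every $W\in\mathcal W_p$ satisfies*
$$R(W)\le R_{n,\gamma}(W)+C\sqrt{\frac{R_{n,\gamma}(W)\,E}{n}}+\frac{CE}{n}.\tag{1}$$
*Moreover, on every sample,*
$$\mathbb E_\sigma\sup_{W\in\mathcal W_p}\frac1n\sum_{i=1}^n\sigma_i\widetilde M_W(x_i,y_i)\le C\,\mathcal C_p\,n^{-1/(2p)}\log^8(2nK).\tag{2}$$

*Proof:* See Appendix B.2.

For $p=1$, apart from logarithms and the confidence term, the gap in (1) is at most of order
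$$\frac{B\prod_k(s_k+\kappa_k)}{\gamma\sqrt n}\Big(\sum_k\beta_k^{2/3}\Big)^{3/2}.$$
This has the form of the standard term in [15, Theorem 4], with $b_k$ now bounding the nuclear norm. The empirical loss is exact, and the perturbation enters only by replacing $s_k$ with $s_k+\kappa_k$. When the empirical risk is zero, the rate improves to $1/n$.

If one keeps a surrogate loss, even this replacement is unnecessary. The surrogate margin in [15, Theorem 4] has the form
$$g_W(x,y)=M(f_W(x),y)-c(W)\|x\|_1,\qquad c(W)\ge0 .$$

**Corollary 1 (surrogate loss without an additional term).** *Let $c\ge0$ be any function such that $g_W\le\widetilde M_W$ for all $W\in\mathcal W_p$. Then (1) holds with $R_{n,\gamma}(W)$ replaced by $\mathbb P_n\{g_W\le\gamma\}$, and with $\Pi_L$ and $\mathcal C_p$ computed as if all $\kappa_k$ were zero.*

*Proof:* See Appendix B.2.

### 3.5 Tightness of the Generalization Bound

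**Theorem 4 (matching lower bound).** *There is an absolute constant $C$ with the following property. For all $p\ge1$, $b\ge1$ and $n\ge2$, there are a three-layer ReLU architecture with*
$$K=2,\quad B=s_1=s_2=s_3=1,\quad(b_1,b_2,b_3)=(1,b,1),\quad(\kappa_1,\kappa_2,\kappa_3)=(1,0,0),$$
*and inputs $x_1,\dots,x_n$, such that for every $\sigma\in\{\pm1\}^n$ some $W\in\mathcal W_p$ satisfies*
$$\sigma_i\widetilde M_W(x_i,1)\ \ge\ \gamma_n:=\frac{\min\{1,\,b\,n^{-1/(2p)}\}}{C\log^C(2n)}\qquad\text{for all }i .$$

*Proof:* See Appendix C.

For this class $2b\le\mathcal C_p\le11b$. The theorem has three consequences.

First, the Rademacher complexity is at least $\gamma_n$. Up to logarithms, this matches the smaller of (2) and the trivial bound $2\Pi_L$, for all $b$ and $n$.

Second, the exponent $2p$ in (1) is necessary. Take the uniform distribution on the examples $(x_i,1)$. For every training set of size at most $n/2$, some network has robust margin at least $\gamma_n$ on all training examples and has $R(W)\ge1/2$. When $n\ge b^{2p}$, the number $n$ equals $(b/\gamma_n)^{2p}$ up to logarithms.

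Third, take $p=2$ and $b=1$, so that all Frobenius norms are at most one. The unperturbed margins have Rademacher complexity $O(n^{-1/2})$ at every width [7]. For the robust margins, the worst case over widths is $n^{-1/4}$ up to logarithms.

## 4 Conclusion

At fixed depth, uniform convergence of the robust margin under Schatten $p$-norm constraints takes $(\mathcal C_p/\gamma)^{2p}$ examples in the worst case, up to logarithms. Among these norms, only the nuclear norm gives the rate $n^{-1/2}$ at all widths. This suggests it as a regularizer for robust training, although we have not tested that experimentally. Our lower bound concerns uniform convergence and does not rule out better rates for particular algorithms. The optimal dependence on depth remains open.

## References

[1] P. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory*, 1998.

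[2] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[3] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

[4] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[5] C. Cortes, M. Mohri, A. T. Suresh. Relative deviation margin bounds. *ICML*, 2021.

[6] A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.

[7] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[8] V. Kumar, G. Mon. Relaxed local correctability from local testing. *STOC*, 2024.

[9] A. Ledent, R. Alves, Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.

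[10] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[12] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

[13] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.

[14] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[15] Y.-L. Tsai, C.-Y. Hsu, C.-M. Yu, P.-Y. Chen. Formalizing generalization and adversarial robustness of neural networks to weight perturbations. *NeurIPS*, 2021. arXiv:2103.02200.

[16] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

[17] C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.

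[18] T.-W. Weng, P. Zhao, S. Liu, P.-Y. Chen, X. Lin, L. Daniel. Towards certificated model robustness against weight perturbations. *AAAI*, 2020.

[19] J. Xiao, Y. Fan, R. Sun, Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966, 2022.

[20] J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

[21] D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

# Appendix

## A Entropy of a Single Layer

Put $\ell=\log(8br/\eta)$ and $F=\lceil b(1+\log r)\rceil$. We prove that
$$\log\mathcal N_\infty\big(\mathcal H(b,r),C\ell^5\eta\big)\le C\ell^2F^2/\eta^2.\tag{3}$$
Since $F\le Cb\ell$, Theorem 1 follows on replacing $\eta$ by $\eta/(C'\ell^5)$ for a large constant $C'$.

For $\varrho,\varrho'\in\mathcal L$, the definition of $\varphi$ gives
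$$|\varphi_\varrho(v)-\varphi_\varrho(v')|\le\sqrt2\,(|v|+|v'|)\,|v-v'|,\qquad|\varphi_\varrho(v)-\varphi_{\varrho'}(v)|\le|v|\,\|\varrho-\varrho'\|_\infty.\tag{4}$$

### A.1 Normalization

Fix $h\in\mathcal H(b,r)$ and discard the zero rows of $A$. Let $\lambda_i=\min\{1,b/i\}$ and $\nu_j^2=\sum_iA_{ji}^2/\lambda_i$. Then $\sum_j\nu_j^2\le\sum_i\lambda_i\le F$.

Let $\mathcal L'\subset\mathcal L$ consist of the functions that are constant on $(-\infty,-2]$ and on $[2,\infty)$. Define $\psi^{(j)}\in\mathcal L'$ by $\psi^{(j)}(t)=\varrho(\nu_jt)/\nu_j$ for $|t|\le2$.

Let the random pair $(w,\psi)$ equal $(A_j/\nu_j,\psi^{(j)})$ with probability $\nu_j^2/F$, and $(0,0)$ with the remaining probability. Then
$$h(X)=F\,\mathbb E\,\varphi_\psi(X^\top w),\qquad\mathbb E\,ww^\top\preceq I/F,\qquad\sum_iw_i^2\max\{1,i/F\}\le1.\tag{5}$$
The first identity uses $|X^\top w|\le1$, which ensures that $\psi$ is evaluated only in $[-2,2]$.

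### A.2 Decomposition by Scale

Let $m_*=\lceil\log_2(1/\eta)\rceil$, and put $\theta_m=2^{-m}/\sqrt F$ for $0\le m\le m_*$. Piecewise linear approximation gives a $\theta_m$-net of $\mathcal L'$ in the supremum norm with log-cardinality at most $C/\theta_m$. Fix these nets independently of $h$, and let $\psi_m$ be a nearest point to $\psi$ in the $m$-th net.

Let $Z,Z'$ be standard Gaussian vectors in $\mathbb R^3$, independent of each other and of $(w,\psi)$. Set $h_{-1}=0$ and
$$h_m(X)=F\,\mathbb E\,\varphi_{\psi_m}(X^\top w+\theta_mZ).$$
By (5), $\mathbb E|X^\top w|\le\sqrt{3/F}$. Hence (4) gives
$$\|h-h_{m_*}\|_\infty\le C\sqrt F\,\theta_{m_*}\le C\eta.\tag{6}$$

Define $g_0=\varphi_{\psi_0}$ and, for $m\ge1$,
$$g_m(v)=\varphi_{\psi_m}(v)-\mathbb E_{Z'}\,\varphi_{\psi_{m-1}}(v+\sqrt3\,\theta_mZ').$$
Since $\theta_{m-1}^2=\theta_m^2+3\theta_m^2$, we have
$$h_m(X)-h_{m-1}(X)=F\,\mathbb E\,g_m(X^\top w+\theta_mZ).\tag{7}$$
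By (4),
$$|g_m(v)-g_m(v')|\le C(|v|+|v'|+\theta_m)\,|v-v'|,\tag{8}$$
$$|g_0(v)|\le C|v|^2,\qquad|g_m(v)|\le C\theta_m(|v|+\theta_m)\quad(m\ge1).\tag{9}$$

### A.3 An Unbiased Sketch

Fix $m$ and write
$$\theta=\theta_m,\qquad k=2^mF,\qquad D=\lceil2^{-m}F/\eta^2\rceil,\qquad\Gamma=\mathrm{diag}\big(\min\{1,k/i\}\big)_{i\le r}.$$
Since $2^{-m}>\eta/2$, these parameters satisfy
$$\theta^2k=2^{-m},\qquad D\ge F/2,\qquad Dk\le2F^2/\eta^2.\tag{10}$$
Also $m_*+1$, $\log D$ and $\log(1/\theta)$ are at most $C\ell$.

Take independent standard Gaussian vectors $G\in\mathbb R^r$ and $G'\in\mathbb R^3$, and put
$$\tilde w=\begin{pmatrix}w+\theta\Gamma^{1/2}G\\ \theta G'\end{pmatrix},\qquad\bar X=\begin{pmatrix}X\\(I-X^\top\Gamma X)^{1/2}\end{pmatrix}.$$
Given $(w,\psi)$, the vector $\bar X^\top\tilde w$ has the law of $X^\top w+\theta Z$. Also $\|\bar X\|_\sigma\le\sqrt2$.

The sketch at scale $m$ consists of $D$ independent copies of $(\tilde w,\psi_m,\psi_{m-1})$, with the last entry omitted when $m=0$. Copy $j$ determines a vector $\tilde w_j$ and a function $g_{m,j}$. By (7),
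$$\hat h_m(X)=\frac FD\sum_{j=1}^Dg_{m,j}(\bar X^\top\tilde w_j)$$
is an unbiased estimate of $h_m(X)-h_{m-1}(X)$.

### A.4 Uniform Accuracy of the Sketch

Call the coordinates $k<i\le r$ the *tail*. The remaining coordinates, at most $k+3$ in number, form the *head*. Let
$$Y=\max_j|\tilde w_j|,\qquad T=\max_j|\text{tail of }\tilde w_j|,\qquad V^2=\Big\|\sum_j\tilde w_j\tilde w_j^\top\Big\|_\sigma+D\theta^2 .$$

By (5), $|w|\le1$, and the tail of $w$ has squared norm at most $F/k=2^{-m}$. The noise in each $\tilde w_j$ has squared norm at most $\theta^2(\operatorname{tr}\Gamma+3)\le C2^{-m}\ell$ times the largest squared Gaussian coordinate among all copies. That maximum has expectation at most $C\ell$. Therefore
$$\mathbb EY^2\le C\ell^2,\qquad\mathbb ET^2\le C2^{-m}\ell^2,\qquad\mathbb EV^2\le C\ell^3D/F.\tag{11}$$
The last bound follows from (T3), together with $\mathbb E\tilde w\tilde w^\top\preceq2I/F$ and $D\ge F/2$.

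Condition on the sketch, and let $\mathcal T\subset\mathbb R^D$ be the set of vectors $(g_{m,j}(\bar X^\top\tilde w_j))_j$. Any matrix $Q\in\mathbb R^{(r+3)\times3}$ with columns of norm at most 2 satisfies $\sum_j|Q^\top\tilde w_j|^2\le12V^2$. By (8), the vectors associated with two such matrices $Q,Q'$ are at Euclidean distance at most
$$CV\max_j|(Q-Q')^\top\tilde w_j|.\tag{12}$$

*Case $m\ge1$.* By (9), $\mathcal T$ has radius at most $C\theta V$. Cover the head of each column of $\bar X$ by a volumetric net of mesh $\delta/Y$, and cover its tail using (T1). By (12),
$$\log\mathcal N(\mathcal T,CV\delta)\le Ck\log(2+CY/\delta)+CT^2\ell/\delta^2 .$$
Apply (T2), with $\delta$ running from $\theta/\sqrt D$ to $C\theta$. In this range $\log(2+CY/\delta)\le C(\ell+Y)$. Hence
$$\mathbb E_\sigma\sup_{t\in\mathcal T}\Big|\sum_j\sigma_jt_j\Big|\le CV\Big(\theta\sqrt{k(\ell+Y)}+T\ell^{3/2}\Big).$$

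*Case $m=0$.* Now $\mathcal T$ has radius at most $CYV$. Applying (T1) to whole columns gives $\log\mathcal N(\mathcal T,CV\delta)\le CY^2\ell/\delta^2$. With $\delta$ running from $Y/\sqrt D$ to $CY$, (T2) bounds the same expectation by $CVY\ell^{3/2}$.

In both cases, Cauchy–Schwarz with (10) and (11) bounds the average over the sketch by $C\ell^42^{-m/2}\sqrt{D/F}$. Symmetrization now gives
$$\mathbb E\big\|\hat h_m-(h_m-h_{m-1})\big\|_\infty\le C\ell^42^{-m/2}\sqrt{F/D}\le C\ell^4\eta .$$
Draw the sketches at different scales independently, and let $\hat h=\sum_m\hat h_m$. By (6) and Markov's inequality,
$$\mathbb P\{\|\hat h-h\|_\infty\le\Delta\}\ge1/2,\qquad\Delta=C\ell^5\eta.\tag{13}$$

### A.5 Counting

The rule that turns a sketch into $\hat h$ does not depend on $h$. Let $\mu_h$ be the law of the full sketch. We compare it with a reference law $\mu$, also independent of $h$, under which all components are independent. At scale $m$:

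- the activations are uniform on their nets;
- coordinate $i\le\min\{k,r\}$ of $\tilde w$ is $N(0,1)$;
- tail coordinate $i$ is $N(0,\theta^2k/i)$;
- the last three coordinates are $N(0,\theta^2)$.

Given $(w,\psi)$, the Kullback–Leibler divergence of one copy from its reference law is at most
$$\frac C\theta+\sum_{i\le\min\{k,r\}}\Big(\frac{w_i^2}2+\log\frac1\theta\Big)+\sum_{k<i\le r}\frac{i\,w_i^2}{2k\theta^2}\le Ck\ell .$$
Here we used $1/\theta\le k$, and the fact that (5) bounds the last sum by $F/(2k\theta^2)=k/2$. By convexity, the same bound holds after averaging over $(w,\psi)$. Summing over copies and scales and using (10),
$$\mathrm{KL}(\mu_h\|\mu)\le H:=C\ell^2F^2/\eta^2 .$$

Let $\Omega_h$ be the event in (13). The data processing inequality gives
$$H\ge\mu_h(\Omega_h)\log\frac1{\mu(\Omega_h)}-\log2,$$
so $\mu(\Omega_h)\ge e^{-2H}/4$. Functions at distance greater than $2\Delta$ have disjoint events. A family with all pairwise distances greater than $2\Delta$ therefore has at most $4e^{2H}$ members. A maximal such family is a $2\Delta$-cover, which proves (3). ∎

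## B Generalization Bounds

### B.1 Proof of Theorem 2

**States.** Use the singular value decomposition to write $W^k=U_kP_k$. Here $U_k$ is a $d_k\times d_k$ orthogonal matrix, and the rows of $P_k$ are orthogonal with non-increasing norms. Row $i$ of $P_k/\bar s_k$ has norm at most
$$\mu_{k,i}=\min\{1,\beta_ki^{-1/p}\}.$$

If $z$ is a possibly perturbed input to layer $k$, define its *state* as
$$(\xi,t)=\big(P_kz,\ \epsilon_k\sqrt{d_k}\,\|z\|_1\big)/\Pi_k .$$
For every network in $\mathcal W_p$, the state lies in the set
$$\mathcal E_k=\{(\mathrm{diag}(\mu_k)v,\,t):|v|\le1,\ 0\le t\le1\}.$$
We measure states in the norm $|\xi|+|t|$. By Lemma 1, the pre-activations reachable from $(\xi,t)$ are $\Pi_k(U_k\xi+tu/\sqrt{d_k})$ with $u\in[-1,1]^{d_k}$.

Let $\varrho_k(s)=\rho(\Pi_ks)/\Pi_k$. Since $\rho\ge0$, the $\ell_1$-norm of a hidden output is the sum of its entries. For $k<L$, the possible next states therefore form the set
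$$\Phi_k(\xi,t)=T_{k+1}\big\{\varrho_k(U_k\xi+tu/\sqrt{d_k}):u\in[-1,1]^{d_k}\big\},$$
where
$$T_{k+1}z=\big(P_{k+1}z,\ \kappa_{k+1}\mathbf 1^\top z/\sqrt{d_k}\big)/\bar s_{k+1}.$$
This set is a linear image of a box, so it is compact and convex. The map $T_{k+1}$ has norm at most one from the Euclidean norm to the state norm. Comparing points with the same $u$ shows that $\Phi_k$ is 1-Lipschitz in Hausdorff distance.

Put $\alpha_0=\beta_1$, $\alpha_L=\beta_L$, and $\alpha_k=\max\{\beta_k,\beta_{k+1}\}$ for $0<k<L$. Fix accuracies $\eta_0,\dots,\eta_L\in(0,1]$, and let
$$r_k=\lceil(\alpha_k/\eta_k)^p\rceil\le2(\alpha_k/\eta_k)^p .$$
For each $k$ we partition $\mathcal W_p$ into cells. The logarithm of the number of cells will be at most
$$C(\alpha_k/\eta_k)^{2p}\log^{14}(2nK\alpha_k/\eta_k).\tag{14}$$

**Hidden layers ($0<k<L$).** The dual unit ball of the state norm is $\{(a,a_0):|a|\le1,\ |a_0|\le1\}$. At $\xi=\mathrm{diag}(\mu_k)v$, the support function of $\Phi_k(\xi,t)$ is
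$$\sum_j\varphi_{\varrho_k}\Big(\frac{(P_{k+1}^\top a)_j+a_0\kappa_{k+1}/\sqrt{d_k}}{\bar s_{k+1}},\ \big(U_k\mathrm{diag}(\mu_k)v\big)_j,\ \frac t{\sqrt{d_k}}\Big).$$
Set the coordinates of $a$ and $v$ beyond $r_k$ to zero. The vectors of first and second arguments each move by at most $\eta_k$. By Cauchy–Schwarz, the sum changes by at most $3\eta_k$.

Form a matrix $A$ with $r=2r_k+1$ columns. Its first column is $\mathbf 1/\sqrt{d_k}$. The others alternate between the first $r_k$ columns of $P_{k+1}^\top/\bar s_{k+1}$ and those of $U_k\mathrm{diag}(\mu_k)$, padded with zero columns if necessary. Then $\|A\|_\sigma\le\sqrt3$. Since $\lfloor i/2\rfloor\ge i/3$ for $i\ge2$, column $i$ has norm at most $\min\{1,b/i\}$, where
$$b=3\alpha_kr^{1-1/p}\le15\,\eta_k(\alpha_k/\eta_k)^p .$$

The truncated sum equals $\sum_j\varphi_{\varrho_k}(X^\top A_j)$. Here $X$ has Frobenius norm at most 2 and depends on $(a,a_0,v,t)$ but not on $W$. The identity $\varphi_\varrho(4\,\cdot)=16\varphi_{\varrho(4\cdot)/4}$ shows that this sum is $16h(X/2)$, where $h\in\mathcal H(b,r)$ has matrix $A/2$.

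Theorem 1 now gives a partition obeying (14), within each cell of which the support functions differ by at most $C\eta_k$. The Hausdorff distance between compact convex sets is the largest difference of their support functions on the dual unit ball. Thus the maps $\Phi_k$ of two networks in one cell are within Hausdorff distance $C\eta_k$ at every point of $\mathcal E_k$.

**First and last layers ($k=0,L$).** Write $\mu_i=\mu_{1,i}$ if $k=0$, and $\mu_i=\mu_{L,i}$ if $k=L$. Put
$$S=\sum_{i\le r_k}\mu_i\le2\eta_k(\alpha_k/\eta_k)^p(1+\log r_k),\qquad\delta_i=\eta_k\sqrt{\mu_i/S}.$$
Then $\sum_{i\le r_k}\delta_i^2=\eta_k^2$ and $\sum_{i\le r_k}\mu_i^2/\delta_i^2=S^2/\eta_k^2$. The coordinates of $\xi$ beyond $r_k$ have total norm at most $\eta_k$.

For $k=0$, use (T1) to cover coordinate $i\le r_0$ of $P_1x/\Pi_1$ to accuracy $\delta_i$ on the $n$ inputs. The total log-cardinality is at most $C(S/\eta_0)^2\log(2n)$. The component $t$ of the first state does not depend on $W$. Within a cell, the first states therefore differ by at most $C\eta_0$ on every input.

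For $k=L$, round the entries of column $i\le r_L$ of $U_L\mathrm{diag}(\mu_L)$ toward zero to multiples of $\delta_i$. Each row moves by at most $\eta_L$. The integer multipliers have sum of squares, and hence sum of absolute values, at most $S^2/\eta_L^2$. So there are at most $(2Kr_L+1)^{S^2/\eta_L^2}$ outcomes. Two networks with the same outcome satisfy $\|(U_L-U_L')\xi\|_\infty\le4\eta_L$ on $\mathcal E_L$.

Both partitions obey (14).

**Composition.** Take two networks in the same cell of the common refinement, and fix one of the $n$ examples. Because each $\Phi_k$ is 1-Lipschitz, induction shows that their sets of reachable states at layer $L$ are within Hausdorff distance $C\sum_{k<L}\eta_k$.

By Lemma 1, the robust margin is the minimum over these states of
$$\Pi_L\big(M(U_L\xi,y)-2t/\sqrt K\big).$$
This expression is $2\Pi_L$-Lipschitz in the state, and $M$ is 2-Lipschitz in the supremum norm. The two robust margins therefore differ by at most $C_1\Pi_L\sum_{k=0}^L\eta_k$, for a constant $C_1\ge1$.

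Choose
$$\eta_k=\frac{\eta}{C_1\Pi_L}\cdot\frac{\alpha_k^q}{\sum_i\alpha_i^q}.$$
Every cell then has diameter at most $\eta$. Since $2p(1-q)=q$ and $\sum_k\alpha_k^q\le2\sum_k\beta_k^q$,
$$\sum_k(\alpha_k/\eta_k)^{2p}=\Big(\frac{C_1\Pi_L}\eta\Big)^{2p}\Big(\sum_k\alpha_k^q\Big)^{2p+1}\le C(\mathcal C_p/\eta)^{2p}.$$
In particular, each $\alpha_k/\eta_k$ is at most $C\mathcal C_p/\eta$. Summing (14) over $k$ proves the theorem. ∎

### B.2 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Inequality (1) follows from (T4) and Theorem 2, applied to $2n$ points with $\eta=\gamma/2$.

For (2), let $\eta_*=\mathcal C_pn^{-1/(2p)}$. If $\eta_*\ge\Pi_L$, the claim follows from $|\widetilde M_W|\le2\Pi_L$. Otherwise (T2) and Theorem 2 bound the left side of (2) by
$$C\eta_*+\frac{C\log^7(2nK)}{\sqrt n}\int_{\eta_*}^{2\Pi_L}(\mathcal C_p/\eta)^p\,d\eta\ \le\ C\eta_*\log^8(2nK).$$
The last step uses $(\mathcal C_p/\eta)^p\le\sqrt n\,\eta_*/\eta$ for $\eta\ge\eta_*$, and $\Pi_L/\eta_*\le\sqrt n$. ∎

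**Corollary 1.** Let $\Pi=B\prod_ks_k$, so that $|M(f_W(x),y)|\le2\Pi$. Replacing $c(W)\|x\|_1$ by $\min\{c(W)\|x\|_1,3\Pi\}$ changes neither of the events $\{g_W\le0\}$ and $\{g_W\le\gamma\}$.

On $2n$ points, round this truncated term down to multiples of $\gamma/4$. Each coordinate of the resulting vector is non-decreasing in the scalar $c(W)$, so the vector takes at most $1+24n\Pi/\gamma$ values. Cover the unperturbed margins at radius $\gamma/4$, using Theorem 2 with zero budgets. Now apply (T4), and note that $R(W)\le\mathbb P\{g_W\le0\}$. ∎

## C Lower Bound

We store about $N^2$ bits in an $N\times N$ matrix, and each input names one of them. The adversary can make the margin negative exactly when its perturbation supplies a certificate that this bit is zero. The second layer checks the certificate.

This use of a certificate is modeled on proofs of proximity [3]. The checks are expander codes [13], nested across scales as in Kumar and Mon [8]. We prove everything we need about them.

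Let $N=2^\tau$, where $\tau$ is the least integer above a large absolute constant such that $N^2/4\ge n$. Then $N\le C\sqrt n$. We write $\mathrm{poly}(\tau)$ for a quantity at most $\tau^C$, and $\mathrm{wt}$ for Hamming weight. Throughout this appendix, $\rho$ is the ReLU.

### C.1 A Nested Code

Let $w$ be the power of two in $[10\tau,20\tau)$, and let $\delta=1/(1200w^2)$.

**Lemma 2 (sparse checks).** *For $0\le t\le\tau$ there is a $0/1$ matrix $H_t$ with $2^t$ columns and at most $2^t/(2\tau)$ rows. It has at most $w$ ones per row and at most five per column, and*
$$\mathrm{wt}(H_te\bmod2)\ge\mathrm{wt}(e)\qquad\text{for all binary }e\text{ with }\mathrm{wt}(e)\le\delta2^t .$$

*Proof:* If $\delta2^t<1$, take no rows. Otherwise take five independent uniform partitions of the coordinates into blocks of size $w$, and let the rows be the indicators of the blocks. There are $5\cdot2^t/w\le2^t/(2\tau)$ rows.

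Fix a set of $s\le\delta2^t$ coordinates, and reveal their $5s$ placements one at a time. Call a placement a collision if its block already holds a member of the set. Each placement is a collision with conditional probability at most $2sw/2^t$. If there are at most $2s$ collisions, then at least $5s-4s=s$ blocks meet the set exactly once, which gives the required inequality.

By a union bound, the probability that some set fails is at most
$$\sum_{1\le s\le\delta2^t}\Big(\frac{3\cdot2^t}s\Big)^s2^{5s}\Big(\frac{2sw}{2^t}\Big)^{2s}\le\sum_{s\ge1}(384\,\delta w^2)^s<1.\qquad∎$$

Consider the words $c\in\mathbb F_2^N$ that satisfy $H_tc_I=0$ for every $t$ and every dyadic interval $I$ of length $2^t$. Since $H_0$ has no rows, there are at most $N/2$ constraints. Hence there is a set $J$ of $N/2$ coordinates on which codewords take all possible values. Fix one codeword for each pattern on $J$.

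A *table* is an array $\zeta=(\zeta_{a,j})$ of bits indexed by $a\in\{0,1\}^\tau$ and $j\in J$. Let $c_a\in\{0,1\}^N$ be the chosen codeword that agrees with row $a$ of the table on $J$.

### C.2 Storing a Table

Define $\chi_a^0=1$ and $\chi_a^t=(\chi_a^{t-1},(-1)^{a_t}\chi_a^{t-1})$. The vectors $\chi_a=\chi_a^\tau$ are the rows of a Hadamard matrix. With $\circ$ denoting the entrywise product, put
$$v_a=\chi_a\circ(\mathbf 1-2c_a),\qquad A=\frac1N\sum_av_a\chi_a^\top .$$
Then $A\chi_a=v_a$ and $AA^\top=N^{-1}\sum_av_av_a^\top$.

For a uniformly random table, the $v_a/\sqrt N$ are independent unit vectors. The matrix $\Sigma=\mathbb E(\mathbf 1-2c_a)(\mathbf 1-2c_a)^\top$ has unit diagonal and does not depend on $a$. Therefore
$$\mathbb EAA^\top=\Big(\frac1N\sum_a\chi_a\chi_a^\top\Big)\circ\Sigma=I .$$
By (T3) and Markov's inequality, at least half of all tables satisfy $\|A\|_\sigma\le C\sqrt\tau$. Call these tables *good*.

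The Sauer–Shelah lemma says that a subset of $\{0,1\}^m$ with more than $\sum_{i<s}\binom mi$ elements realizes every pattern on some $s$ coordinates. Take $m=N^2/2$ and $s=m/2$. We obtain $N^2/4\ge n$ addresses $(a,j)$ on which good tables realize every pattern.

### C.3 Verifying One Bit

Fix a good table and an address $(a,j)$. Let $I_t$ be the dyadic interval of length $2^t$ that contains $j$. Let $j_t\in\{0,1\}$ indicate which half of $I_t$ is $I_{t-1}$.

A *certificate* consists of vectors $u^t\in[0,1]^{2^t}$ and $g^t\in[-1,1]^{2^t}$ for $0\le t\le\tau$. For $e\in[0,1]$, define
$$\mathrm{Sel}(\alpha,\alpha';e)=\rho(|\alpha|-2e)+\rho(|\alpha'|-2+2e).$$
When $|\alpha|,|\alpha'|\le2$, this equals $|\alpha|$ at $e=0$ and $|\alpha'|$ at $e=1$.

The *penalty* of a certificate is $P=P_1+P_2+P_3+P_4+u^0$, where
$$
\begin{aligned}
P_1&=|g^0-1|+\sum_{t=1}^\tau2^{-t}\big\|g^t-(g^{t-1},(-1)^{a_t}g^{t-1})\big\|_1,\\
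P_2&=\frac1N\sum_i\mathrm{Sel}\big((Ag^\tau)_i-g_i^\tau,\ (Ag^\tau)_i+g_i^\tau;\ u_i^\tau\big),\\
P_3&=\sum_{t=0}^\tau2^{-t}\Big(\sum_i\min\{u_i^t,1-u_i^t\}+\sum_i\mathrm{dist}\big((H_tu^t)_i,2\mathbb Z\big)\Big),\\
P_4&=\sum_{t=1}^\tau2^{-t}\big\|u^{t-1}-(\text{half }j_t\text{ of }u^t)\big\|_1 .
\end{aligned}
$$
All terms are non-negative. If $g^\tau=\chi_a$, then $A\chi_a=v_a$ gives $P_2=2\|u^\tau-c_a\|_1/N$.

**Lemma 3 (gap in the penalty).** *Let $\pi=c_0\delta^2/\tau$, where $c_0>0$ is a small absolute constant. If $\zeta_{a,j}=0$, some certificate has $P=0$. If $\zeta_{a,j}=1$, every certificate has $P>\pi$.*

*Proof:* For the first claim, take $g^t=\chi_a^t$ and $u^t=(c_a)_{I_t}$.

For the second, suppose that $P\le\pi$. Induction on $t$ gives $\|g^\tau-\chi_a\|_1\le NP_1\le\pi N$. Hence $|g^\tau-\chi_a|^2\le2\pi N$. Since the table is good,
$$\|A(g^\tau-\chi_a)\|_1\le C\sqrt{\tau\pi}\,N .$$
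The function $\mathrm{Sel}$ is 1-Lipschitz in each of its first two arguments. Comparing $P_2$ with its value at $g^\tau=\chi_a$ therefore gives $\|u^\tau-c_a\|_1\le C\sqrt{\tau\pi}\,N$.

Round $u^t$ to a nearest binary vector $\bar u^t$. Since $P_3\le\pi$ and $H_t$ has at most five ones per column,
$$\|u^t-\bar u^t\|_1\le\pi2^t,\qquad\mathrm{wt}(H_t\bar u^t\bmod2)\le6\pi2^t .$$

Let $e_t$ be the Hamming distance between $\bar u^t$ and $(c_a)_{I_t}$. For small $c_0$, we have $e_\tau\le\delta N$. Suppose that $e_t\le\delta2^t$. The word $(c_a)_{I_t}$ satisfies the checks $H_t$, so Lemma 2 improves this to $e_t\le6\pi2^t$. Adding the two rounding errors and the contribution of $P_4$ gives
$$e_{t-1}\le e_t+3\pi2^t\le18\pi2^{t-1}\le\delta2^{t-1}.$$
By downward induction $e_0<1$, so $\bar u^0=\zeta_{a,j}=1$. Then $P\ge u^0\ge1/2$, a contradiction. ∎

### C.4 Proof of Theorem 4

**First layer.** Let $d_0=2\tau+1$. Encode the address $(a,j)$ as the unit vector
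$$x=(1,\ 2a_1-1,\dots,2a_\tau-1,\ 2j_1-1,\dots,2j_\tau-1)/\sqrt{d_0}.$$
The first layer has $d_1=d_0+2(\tau+1)N$ neurons.

The first $d_0$ are *address neurons*. Their unperturbed outputs are $\omega(1,a_1,\dots,a_\tau,j_1,\dots,j_\tau)$, where $\omega=d_0^{-3/2}$. Each of their weight rows has norm at most $\omega\sqrt{d_0}$. All other rows are zero, so $\|W^1\|_{S_1}\le1$.

Since $\kappa_1=1$ and $\|x\|_1=\sqrt{d_0}$, Lemma 1 lets the adversary shift each pre-activation independently by up to $\vartheta=d_1^{-1/2}$. The neurons with zero rows can thus output any values in $[0,\vartheta]$.

Split these neurons into banks of size $N$, one bank for each $u^t$ and each $g^t$. Split a bank at level $t$ into $2^t$ equal groups. Define $u_i^t$ as the mean output of its group divided by $\vartheta$. Define $g_i^t$ as twice the corresponding ratio, minus one. The adversary can produce exactly the certificates of Appendix C.3.

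We read the constant 1 and the address bits from the address neurons, dividing their outputs by $\omega$. Then $u^t$ and $g^t$ are linear functions of the first-layer output $z$. These linear maps have norm at most $\mathrm{poly}(\tau)2^{t/2}$, because the scaled group averaging has norm $2^{t/2}\sqrt{d_1/N}$.

**Second and third layers.** We use the identities
$$
\begin{aligned}
\rho(|\alpha|-e)&=\rho(\alpha-e)+\rho(-\alpha-e)&&(e\ge0),\\
\min\{u,1-u\}&=\rho(u)-\rho(2u-1)&&(0\le u\le1),\\
\mathrm{dist}(s,2\mathbb Z)&=\rho(s)+2\sum_{i=1}^{w-1}(-1)^i\rho(s-i)&&(0\le s\le w).
\end{aligned}
$$
Express the choices governed by $a_t$ and $j_t$ in $P_1$ and $P_4$ through $\mathrm{Sel}$. When the address neurons are unperturbed, we obtain
$$P-\pi/2=\sum_{t=0}^\tau2^{-t}\,q_t^\top\rho(Q_tz).\tag{15}$$
Here $Q_t$ has at most $C2^t$ rows, and the entries of $q_t$ are at most 2 in absolute value. Neither depends on the address.

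We claim that $\|Q_t\|_\sigma\le\mathrm{poly}(\tau)2^{t/2}$. The entries of $Q_tz$ are linear forms in the certificate variables at levels $t$ and $t-1$, the address bits and the constant 1.

- On the certificate variables, the coefficient matrix has row and column $\ell_1$-norms at most $Cw$, apart from four blocks $\pm A$ when $t=\tau$. Its spectral norm is therefore $\mathrm{poly}(\tau)$.
- On the address bits and the constant, each coefficient is at most $Cw$ in absolute value. This part has Frobenius norm at most $\mathrm{poly}(\tau)2^{t/2}$.

Composing with the linear maps that read these variables from $z$ proves the claim.

Let $Q$ stack the matrices $2^{-t/2}Q_t$, and let $\bar q$ stack the vectors $2^{-t/2}q_t$. By homogeneity, the right side of (15) is $G(z)=\bar q^\top\rho(Qz)$. Both $\|Q\|_\sigma$ and $|\bar q|$ are at most $\mathrm{poly}(\tau)$.

Perturbing the address neurons changes $G$ by at most $\mathrm{poly}(\tau)\vartheta\sqrt{d_0}$. This is at most $\pi/4$, since $\vartheta\le2^{-\tau/2}$ and $\tau$ is large. By Lemma 3, the minimum of $G$ over all perturbations is at most $-\pi/2$ if $\zeta_{a,j}=0$, and at least $\pi/4$ if $\zeta_{a,j}=1$.

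**Scaling.** The rank of $Q$ is at most $d_1\le C\tau N$, so $\|Q\|_{S_p}\le\mathrm{poly}(\tau)N^{1/p}$. For a large absolute constant $C'$, set
$$W^2=\tau^{-C'}\min\{1,bN^{-1/p}\}\,Q,\qquad W^3=\tau^{-C'}\begin{pmatrix}\bar q^\top\\0\end{pmatrix}.$$
Then $W\in\mathcal W_p$. At the input encoding $(a,j)$, the robust margin for label 1 has sign $2\zeta_{a,j}-1$. Its absolute value is at least
$$\frac\pi4\,\tau^{-2C'}\min\{1,bN^{-1/p}\}\ \ge\ \frac{\min\{1,\,b\,n^{-1/(2p)}\}}{C\log^C(2n)}.$$
Finally, let $x_1,\dots,x_n$ encode $n$ of the addresses found in Appendix C.2. Good tables realize every sign pattern on these addresses, which completes the proof. ∎
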